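# Dynamic Spectral Clustering with Irrevocable Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic clustering algorithm of Laenen and Sun contracts each cluster of a growing graph into a super vertex, pulls a vertex out when its degree doubles, and rebuilds the contracted graph after polylogarithmically many insertions. We ask whether a contraction ever has to be undone except when a degree doubles, and prove that it does not. For every insertion sequence, these pull-outs together with merges keep every cluster of every intermediate graph close to one super vertex. The error is optimal up to a constant factor, and does not grow with time or with the number of clusters. For clusters of constant inner expansion, and at an extra inverse-polylogarithmic error, such a contracted graph can be maintained with polylogarithmic amortised update time and constant query time. It also preserves the Laplacian eigenvalues up to a constant factor.

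## 1 Introduction

When edges and vertices are added to a graph, its clusters can appear, merge and exchange vertices. Laenen and Sun (2024) track these changes with a *contracted graph*, in which each cluster is a super vertex and a vertex is pulled out of its super vertex once its degree has doubled. Their analysis covers polylogarithmically many insertions. After that, the contraction is discarded and computed again from a sparsifier of the whole graph.

This paper asks whether rebuilding is necessary. Call a contracted graph *irrevocable* if, apart from the pull-outs at doubling times, its super vertices only merge. Can an irrevocable contracted graph follow the clusters for ever?

There is reason to doubt it. An accurate clustering may still misplace a few vertices, and a merge makes these mistakes permanent, so one expects them to add up. We show that suitably chosen merges cause no accumulation at all.

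**Theorem 1.1** (Informal statement of Theorems 3.1, 4.5 and 5.1). *Consider any sequence of edge insertions, and fix $\phi>0$. Call $S$ a cluster if its boundary $\partial(S)$ is small and its subsets of at most half its volume expand by $\phi$.*

- *There is an online irrevocable contracted graph in which, at all times, every cluster $S$ differs from a super vertex by volume at most $34\,\partial(S)/\phi$.*
- *For constant $\phi$, error $O(\partial(S)+\varepsilon\operatorname{vol}(S))$ can be achieved with amortised update time $(\varepsilon^{-1}\log n)^{O(1)}$ and query time $O(1)$. Every eigenvalue of this contracted graph is always within a constant factor of the corresponding eigenvalue of the input graph.*
- *Both constructions make $O(n\log n)$ pull-outs in total. For optimal error this many are necessary, even if the insertions are known in advance.*

Laenen and Sun assume that there are polylogarithmically many clusters, and that a cluster structure of inverse-polylogarithmic conductance recurs every polylogarithmically many steps. Their amortised query time is $n/\operatorname{polylog} n$. Theorem 1.1 allows any number of clusters and small constant conductance. Its guarantee for a cluster assumes nothing about earlier graphs or about the rest of the current graph.

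In exchange, our update time is polylogarithmic where theirs is constant. Our contracted graph can also be larger, because vertices that cannot yet be merged safely stay in super vertices of their own.

### 1.1 Overview of the Algorithm

We maintain the invariant that every cut can be aligned with the super vertices by moving volume proportional to its size. Insertions and pull-outs preserve this. For merges, we show that every cluster contains a large *core*, a set with the property that moving a cut out of it makes the cut strictly cheaper. This saving pays for the merge, so the invariant is restored with the same constant.

The efficient algorithm applies the same idea to a partition of the edges into expanders, which gives the eigenvalue guarantee. It looks for clusters only around dyadic blocks of recent edges, using cuts that never split a core.

### 1.2 Related work

Earlier incremental spectral methods update eigenvectors (Dhanjal et al., 2014). The expander hierarchy of Goranci et al. (2021) also handles deletions, but it rebuilds its pieces and loses an $n^{o(1)}$ factor, which cannot separate constant conductance from inverse-polylogarithmic conductance. Spectrum-preserving contraction of a static graph is studied by Loukas (2019). Merge-only clustering of points in a metric space goes back to Charikar et al. (1997).

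Our cores are related to the cores of Kawarabayashi and Thorup (2019) and to the boundary-linked expanders of Goranci et al. The closest argument is the uncrossing of Henzinger et al. (2024), which loses a factor $1+\varepsilon$ at each level of contraction. Our invariant has to survive unboundedly many levels.

The algorithm borrows trimming by push–relabel (Saranurak and Wang, 2019), truncated random walks (Spielman and Teng, 2013), flow-based cut improvement (Andersen and Lang, 2008) and the logarithmic method (Bentley and Saxe, 1980). Sun et al. (2026) use fair cuts for static cluster decomposition.

## 2 Preliminaries

### 2.1 Notation

Input graphs are simple and unweighted. We write $w(X,Y)$ for the number of edges between $X$ and $Y$, $\operatorname{vol}(X)$ for the sum of the degrees in $X$, and $\partial(X)=w(X,V\setminus X)$. A subscript indicates the graph, or set of edges, in which a quantity is measured. The total volume of a graph $H$ is $\operatorname{vol}(H)$. A *minority* of $K$ is a set $U\subseteq K$ with $\operatorname{vol}(U)\le\operatorname{vol}(K)/2$.

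Let $\lambda_i(G)$ be the $i$th smallest eigenvalue of the normalised Laplacian. We use two standard facts (see Lee et al., 2014).

- If $G$ has $j$ disjoint non-empty sets, each with $\partial(X)\le x\operatorname{vol}(X)$, then $\lambda_j(G)\le 2x$.
- If $G$ has conductance at least $x$, then $\lambda_2(G)\ge x^2/2$ (Cheeger's inequality).

**Definition 2.1.** Let $0<\phi\le1$. A non-empty set $S$ is a *$(\phi,\rho)$-cluster* if $\partial(S)\le\rho\operatorname{vol}(S)$ and every minority $U$ of $S$ has $\partial(U)\ge\phi\operatorname{vol}(U)$.

This covers the usual setting of spectral clustering.

**Lemma 2.2.** *Suppose that $\lambda_{k+1}(G)\ge4\phi$, and that $S_1,\dots,S_k$ partition $V$ with $\partial(S_i)\le\rho\operatorname{vol}(S_i)$ and $\rho\le\phi/2$. Then every $S_i$ is a $(\phi,\rho)$-cluster.*

### 2.2 Static Cut Algorithms

**Lemma 2.3** (Orecchia and Vishnoi, 2011, Theorem 1.2). *There are absolute constants $c_0\in(0,1/8]$ and $C_0\ge1$ such that the following holds. Given a connected graph $H$ and a constant $0<\gamma\le C_0^{-2}$, one can find in nearly-linear time a possibly empty set $X$ with $\operatorname{vol}_H(X)\le\operatorname{vol}(H)/2$ and $\partial_H(X)\le C_0\sqrt\gamma\operatorname{vol}_H(X)$, for which*

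1. *$\operatorname{vol}_H(X)\ge c_0\operatorname{vol}(H)$, or*
2. *$X$ contains at least half the volume of every $Z$ with $\operatorname{vol}_H(Z)\le\operatorname{vol}(H)/2$ and $\partial_H(Z)\le\gamma\operatorname{vol}_H(Z)$.*

**Lemma 2.4** (Li et al., 2023). *Given an undirected network with polynomially bounded capacities, a source, a sink and a constant $\sigma\in(0,1]$, one can find a $(1+\sigma)$-fair cut in nearly-linear time. This is a source–sink cut for which some feasible flow uses at least a $1/(1+\sigma)$ fraction of the capacity of every cut edge, in the direction of the sink side.*

Both algorithms succeed with high probability. As usual, we set their logarithmic parameters according to the total number $m$ of insertions, so that each call fails with probability at most $m^{-10}$. The notation $\widetilde O$ hides powers of $\log m$.

### 2.3 Model for Irrevocable Contraction

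The graph $G_t=(V_t,E_t)$ consists of the first $t\le m$ inserted edges and their endpoints, and $n=|V_m|$. An initial graph is inserted edge by edge. Fix an integer $\beta\ge2$, and let $\mu(u)$ be the largest power of $\beta$ not exceeding $\deg(u)$. The doubling rule is the case $\beta=2$.

A sequence of partitions $\mathcal P_t$ of $V_t$ is *irrevocable* if $\mathcal P_t$ arises from $\mathcal P_{t-1}$ in two steps:

1. Each endpoint of the new edge whose degree has just become a power of $\beta$, including $1$, is made a singleton.
2. Some parts are merged.

The contracted graph $\widetilde G_t$ has a super vertex for each part $P$, edge weights $w(P,P')$, and self-loops that make the degree of $P$ equal to $\operatorname{vol}(P)$.

## 3 Merging without Loss

This section ignores running time and obtains the optimal error for every $\phi$.

**Theorem 3.1.** *For every $\phi$ and $\beta$ there is a deterministic online irrevocable sequence of partitions with the following property. For every $t$ and every $(\phi,\phi/(24\beta))$-cluster $S$ of $G_t$, some $P\in\mathcal P_t$ satisfies*
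$$\operatorname{vol}(P\triangle S)\le17\beta\,\partial(S)/\phi .$$

For $\beta=2$ there are $O(n\log n)$ pull-outs, and hence $O(n\log n)$ merges. So $O(n\log n)$ sets approximate all the clusters that a growing graph ever has. If all degrees stay below $\beta$, no vertex is pulled out after its arrival, and a single dendrogram approximates the clusters of all times.

The dependence on $\partial(S)/\phi$ is optimal even for one graph. Join each vertex of an $r$-clique to its own $\phi r$ vertices of a much larger clique $S$. Then $S$ and $V$ are both clusters with parameter $\Omega(\phi)$. They must be approximated by the same part, yet they differ by volume $\Omega(\partial(S)/\phi)$.

### 3.1 Cores

**Definition 3.2.** A non-empty set $K$ is a *$\kappa$-core* if every minority $U$ of $K$ satisfies
$$w(U,K\setminus U)\ge w(U,V\setminus K)+\kappa\operatorname{vol}(U).$$

From now on $\kappa=\phi/12$. To *prune* a set $K$, repeatedly delete a non-empty minority $U$ with $w(U,K\setminus U)\le w(U,V\setminus K)+\kappa\operatorname{vol}(U)$. Each step raises $\partial(K)$ by at most $\kappa\operatorname{vol}(U)$, and the result is a $\kappa$-core. The next lemma limits how much can be deleted.

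**Lemma 3.3.** *Let $S$ be a $(\phi,\rho)$-cluster, and let $\partial(S)\le b\le\phi\operatorname{vol}(S)/12$. If $K\subseteq S$ satisfies $\operatorname{vol}(K)\ge\operatorname{vol}(S)/4$ and $\partial(K)\le b+(\phi/12)\operatorname{vol}(S\setminus K)$, then*
$$\operatorname{vol}(S\setminus K)\le3b/\phi\le\operatorname{vol}(S)/4 .$$

### 3.2 The Merging Rule

Write $\mu(X)=\sum_{u\in X}\mu(u)$, and define
$$\operatorname{err}(X)=\sum_{P\in\mathcal P}\min\{\mu(P\cap X),\ \mu(P\setminus X)\}.$$
Our invariant is
$$\operatorname{err}(X)\le\partial(X)/\kappa\qquad\text{for all }X\subseteq V.\tag{1}$$
A part $P$ *belongs to* $K$ if $\mu(P\cap K)>\mu(P)/2$.

**Lemma 3.4.** *Merging all parts that belong to a $\kappa$-core preserves (1).*

*Proof of Theorem 3.1.* After each insertion and its pull-outs, apply the merge of Lemma 3.4 as long as two parts belong to a common $\kappa$-core. An insertion does not decrease $\partial(X)$. A pull-out does not increase $\operatorname{err}(X)$, because a singleton contributes zero whatever its weight. Hence (1) always holds.

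Prune the cluster $S$. Each step keeps at least half the volume, so Lemma 3.3 with $b=\partial(S)$ applies inductively. We obtain a core $K$ with
$$\operatorname{vol}(S\setminus K)\le3\partial(S)/\phi,\qquad \partial(K)\le5\partial(S)/4 .$$
By (1), $\operatorname{err}(K)\le15\partial(S)/\phi$.

If no part belonged to $K$, then $\operatorname{vol}(K)\le\beta\mu(K)=\beta\operatorname{err}(K)\le\frac58\operatorname{vol}(S)$, contradicting $\operatorname{vol}(K)\ge\frac34\operatorname{vol}(S)$. So exactly one part $P$ belongs to $K$, and $\mu(P\triangle K)=\operatorname{err}(K)$. Therefore $\operatorname{vol}(P\triangle S)\le(15\beta+3)\partial(S)/\phi$. ∎

## 4 Dynamic Clustering Algorithm

In this section and Appendix B, $\beta=2$, $\phi$ is a constant, and hidden constants may depend on $\phi$. Set
$$\sigma=\frac\kappa{10},\quad\gamma=\Big(\frac{\sigma}{4C_0}\Big)^2,\quad\psi=\frac\gamma4,\quad q=\Big\lceil\frac{60}\psi\Big\rceil,\quad\alpha=\frac1{2q^3}.$$
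Positive constants $\rho_1,\rho_2,\rho_0$ are then chosen in this order, each sufficiently small in terms of the earlier ones.

### 4.1 Construction and Update of Contracted Graphs

Call a set $C$ of edges *solid* if
$$\partial_C(X)\ge\alpha\operatorname{vol}_C(X)\qquad\text{whenever}\qquad\operatorname{vol}_C(V\setminus X)>2|C|/q .$$
A single edge is solid, and later insertions do not affect solidity. A solid set is an expander: every $X$ satisfies
$$\min\{\operatorname{vol}_C(X),\ \operatorname{vol}_C(V\setminus X)\}\le\partial_C(X)/\alpha .\tag{2}$$

We maintain a partition of $E_t$ into solid *classes*. Each new edge starts its own class, and classes only merge. Let $P(C)$ be the set of vertices $u$ such that $C$ contains more than half of the first $\mu(u)$ edges inserted at $u$. The parts of $\mathcal P_t$ are the non-empty sets $P(C)$, together with singletons for the remaining vertices.

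This sequence is irrevocable. Indeed, while $\mu(u)$ is unchanged, a vertex $u\in P(C)$ stays with the class containing $C$.

Classes are merged by the following procedure, whose output is solid with the same parameters as its input.

**Lemma 4.1.** *Suppose that all classes are solid and $A$ is a $(\psi,\rho_1)$-cluster. In $\widetilde O(\operatorname{vol}(A))$ time, a procedure $\mathsf{Merge}(A)$ unites some classes into a solid class $C^*$ with $|C^*|\le\operatorname{vol}(A)$ and $\operatorname{vol}_{C^*}(A)\ge\operatorname{vol}(A)-O(\partial(A))$.*

Two further procedures supply the sets $A$.

**Lemma 4.2.** *Given a set $F$ of edges and $0<\eta\le1/2$, a procedure $\mathsf{Region}(F,\eta)$ returns a set $Q$. Its running time and $\operatorname{vol}(Q)$ are at most $|F|\,\eta^{-O(1)}$. Every $\kappa$-core $K$ with $\partial(K)\le\operatorname{vol}(K)/4$ and $\operatorname{vol}_F(K)\ge\eta\operatorname{vol}(K)$ satisfies $\operatorname{vol}(K\setminus Q)\le\eta\operatorname{vol}(K)$.*

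**Lemma 4.3.** *With high probability, a procedure $\mathsf{Candidates}(Q)$ returns in $\widetilde O(\operatorname{vol}(Q))$ time a family of $(\psi,\rho_1)$-clusters of total volume $\widetilde O(\operatorname{vol}(Q))$. For every $\kappa$-core $K\subseteq Q$ with $\partial(K)\le\rho_2\operatorname{vol}(K)$, the family contains a set $A$ with $\operatorname{vol}(A\triangle K)=O(\partial(K))$.*

### 4.2 Properties of the Contracted Graph

**Lemma 4.4.** *Suppose that all classes are solid, and let $\widetilde G$ have $\widetilde n$ vertices.*

1. *For $i\le\widetilde n$ we have $\lambda_i(G)\le\lambda_i(\widetilde G)=O(\lambda_i(G))$. For $i>\widetilde n$ we have $\lambda_i(G)=\Omega(1)$.*
2. *If a class $C$ and a set $S$ satisfy $\operatorname{vol}_C(S)\ge\operatorname{vol}(S)-y>\partial(S)/\alpha$, then $\operatorname{vol}(P(C)\triangle S)\le4y+4\partial(S)/\alpha$.*

### 4.3 Main Algorithm

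Let $L=1+\lfloor\log_2m\rfloor$ and $\eta=\varepsilon/(L+1)$. Let $F_t$ consist of the last $2^j$ edges of $G_t$, where $2^j$ is the largest power of two dividing $t$.

*Update Stage.* When the $t$th edge arrives:

1. Create its class, and update $\mu$ at its endpoints.
2. Compute $Q_t=\mathsf{Region}(F_t,\eta)$.
3. Call $\mathsf{Merge}(A)$ for every $A\in\mathsf{Candidates}(Q_t)$, and update $\widetilde G_t$ accordingly.

*Query Stage.* Return the stored super vertex of a given vertex, or the stored number $\widehat k$ of parts $P$ with $\partial(P)<2\phi\operatorname{vol}(P)$.

**Theorem 4.5.** *Let $m$ and $0<\varepsilon\le\rho_0$ be given. For any sequence of at most $m$ insertions, even an adaptively chosen one, the algorithm maintains an irrevocable contracted graph. With high probability its amortised update time is $(\varepsilon^{-1}\log m)^{O(1)}$, its query time is $O(1)$, and the following hold at every time $T$.*

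1. *Every $(\phi,\rho_0)$-cluster $S$ of $G_T$ has a part $P$ with $\operatorname{vol}(P\triangle S)=O(\partial(S)+\varepsilon\operatorname{vol}(S))$.*
2. *For every $i\le|\mathcal P_T|$, we have $\lambda_i(G_T)\le\lambda_i(\widetilde G_T)=O(\lambda_i(G_T))$. The remaining eigenvalues of $G_T$ are $\Omega(1)$.*
3. *If $G_T$ satisfies the hypothesis of Lemma 2.2 for some $k$ and $\rho\le\rho_0$, then $\widehat k=k$.*

*Proof.* There are $O(m^2\log m)$ calls to Lemmas 2.3 and 2.4, each with fresh randomness. Assume that all succeed. Then the classes are always solid, and Statement 2 follows from Lemma 4.4.

*Running time.* The three procedures take $|F_t|(\varepsilon^{-1}\log m)^{O(1)}$ time at step $t$, and $\sum_{t\le T}|F_t|\le TL$. After a merge, one scan of $C^*$ relabels its edges and finds $P(C^*)$, whose volume is at most $8|C^*|$. So the labels, edge weights and $\widehat k$ can be updated in $\widetilde O(|C^*|)$ time. A change of $\mu(u)$ costs $\widetilde O(\deg(u))$, and these costs sum to $\widetilde O(T)$.

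*Statement 1.* We find an earlier time at which almost all of $S$ was merged. Let the subscript $t$ refer to $G_t$, and put $\nu=\operatorname{vol}_T(S)$ and $b=\partial_T(S)+\varepsilon\nu$. Start with $t=T$ and $K=S$, and repeat the following:

- Prune $K$ in $G_t$. Vertices that have not yet arrived count as isolated, so they are deleted.
- If $\operatorname{vol}_{F_t}(K)\ge\eta\nu$, stop. Otherwise replace $t$ by $t-|F_t|$.

Each replacement clears one bit of $t$, so there are at most $L$ of them. Since $K$ only shrinks, at every moment
$$\operatorname{vol}_T(K)-\operatorname{vol}_t(K)\le L\eta\nu,\qquad\partial_t(K)\le\partial_T(S)+\kappa\operatorname{vol}_T(S\setminus K).\tag{3}$$
Hence $\partial_T(K)\le b-\eta\nu+\kappa\operatorname{vol}_T(S\setminus K)$.

If $\operatorname{vol}_T(K)\ge3\nu/4$, then $\operatorname{vol}_t(K)\ge\nu/2$, so a pruning step leaves volume at least $\nu/4$. By induction and Lemma 3.3 in $G_T$, we always have
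$$\operatorname{vol}_T(S\setminus K)\le3b/\phi\le\nu/4 .\tag{4}$$
In particular $\operatorname{vol}_t(K)\ge\nu/2$ throughout, so the process stops at some $t>0$.

At that point $K$ is a $\kappa$-core of $G_t$ with $\partial_t(K)\le5b/4$, and Lemma 4.2 gives $\operatorname{vol}_t(K\setminus Q_t)\le\eta\nu$. Replace $K$ by $K\cap Q_t$, which has volume at least $\nu/4$, and prune once more. This adds at most $\eta\nu$ to the second bound in (3), so the same induction gives (4). We now have a $\kappa$-core $K\subseteq Q_t\cap S$ of $G_t$ with $\partial_t(K)\le5b/4$ and $\operatorname{vol}_t(K)\ge\nu-O(b)$.

By Lemma 4.3, at time $t$ the algorithm called $\mathsf{Merge}(A)$ on a set with $\operatorname{vol}_t(A\triangle K)=O(b)$, and hence with $\partial_t(A)=O(b)$. By Lemma 4.1, the resulting class satisfies $\operatorname{vol}_{C^*}(S)\ge\nu-O(b)$. So does the class containing $C^*$ at time $T$. The second part of Lemma 4.4 now gives Statement 1.

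*Statement 3.* By Lemma 2.2 and Statement 1, the sets $S_i$ are approximated by $k$ distinct parts $P_i$. These satisfy $\partial(P_i)=O(\rho+\varepsilon)\operatorname{vol}(P_i)<2\phi\operatorname{vol}(P_i)$, so $\widehat k\ge k$. One more counted part would give $\lambda_{k+1}(G_T)<4\phi$. ∎

## 5 Lower Bound on the Number of Pull-Outs

We now allow any vertex to be pulled out at any time. Merges are free, and the whole insertion sequence is known in advance.

**Theorem 5.1.** *There is an absolute constant $\phi>0$ such that the following holds for all $0<\rho\le\varepsilon\le1/640$ and infinitely many $n$. For some insertion sequence on $n$ vertices, keeping every $(\phi,\rho)$-cluster $S$ within volume $\varepsilon\operatorname{vol}(S)$ of a part requires $\Omega(n\log n/\log(2\varepsilon/\rho))$ pull-outs.*

Theorem 3.1 with $\beta=\lfloor\varepsilon\phi/(17\rho)\rfloor$ matches this bound whenever $\varepsilon\ge34\rho/\phi$.

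*Proof.* Take disjoint sets $B_0,B_1,M$ of a large even size $N$. Put $a=\lfloor1/(40\varepsilon)\rfloor\ge16$ and $g=\lceil2/(a\rho)\rceil$, so that $2\le g=O(\varepsilon/\rho)$.

In phase $j=1,2,\dots$, let $d=g^j$, $D=ad$ and $B=B_{j\bmod2}$. Insert the missing edges of

- a $D$-regular graph of conductance $\Omega(1)$ on each of $B_0$ and $B_1$, and
- a $d$-regular bipartite graph between $M$ and $B$.

Continue while $D\le N^{1/3}$. This gives $\Omega(\log N/\log g)$ phases.

After phase $j$, degrees lie in $[D,3D]$ on $B_0\cup B_1$ and in $[d,2d]$ on $M$. The set $S=B\cup M$ has $ND\le\operatorname{vol}(S)\le4ND$ and $\partial(S)\le2Nd/g\le\rho\operatorname{vol}(S)$.

A minority $U$ of $S$ satisfies $ND/2\le3D|B\setminus U|+2dN$, so $|B\setminus U|\ge N/8$. Hence $\partial(U)=\Omega(D|U\cap B|)$. Also $\partial(U)\ge d(|U\cap M|-|U\cap B|)$. Together these give $\partial(U)\ge\phi\operatorname{vol}(U)$ for an absolute constant $\phi$, so $S$ is a $(\phi,\rho)$-cluster.

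The part $P_j$ that approximates $S$ differs from it in at most $4\varepsilon ND/d\le N/10$ vertices. Thus $P_j\cap P_{j+1}$ contains at least $0.8N$ vertices of $M$, and $P_j\setminus P_{j+1}$ contains at least $0.8N$ vertices of $B$. Two vertices of one part stay together unless one of them is pulled out. So every vertex of one of these two sets is pulled out during phase $j+1$. ∎

## A Omitted Details from Sections 2 and 3

*Proof of Lemma 2.2.* Suppose that a minority $U$ of $S_i$ has $\partial(U)<\phi\operatorname{vol}(U)$. Then
$$\partial(S_i\setminus U)\le\partial(S_i)+\partial(U)<(2\rho+\phi)\operatorname{vol}(S_i\setminus U).$$
So $U$, $S_i\setminus U$ and the other $S_j$ are $k+1$ disjoint sets with $\partial/\operatorname{vol}<2\phi$. This contradicts $\lambda_{k+1}\ge4\phi$. ∎

*Proof of Lemma 3.3.* If $K$ were a minority of $S$, then
$$\tfrac14\phi\operatorname{vol}(S)\le\partial(K)\le\big(\tfrac1{12}+\tfrac1{16}\big)\phi\operatorname{vol}(S),$$
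which is false. So $R=S\setminus K$ is a minority, and
$$\phi\operatorname{vol}(R)\le\partial(R)\le\partial(S)+\partial(K)\le2b+\tfrac\phi{12}\operatorname{vol}(R).$$
Rearranging proves the lemma. ∎

*Proof of Lemma 3.4.* Let $K$ be the core, and let $\operatorname{err}'$ refer to the partition after the merge. Both sides of (1) are invariant under complementing $X$, so we may assume that $U=X\cap K$ is a minority of $K$. For $Y=X\setminus K$, the core inequality gives
$$\partial(Y)\le\partial(X)-w(U,K\setminus U)+w(U,V\setminus K)\le\partial(X)-\kappa\operatorname{vol}(U).$$
The set $Y$ holds less than half the weight of each merged part, so $\operatorname{err}'(Y)=\operatorname{err}(Y)$. Therefore
$$\operatorname{err}'(X)\le\operatorname{err}'(Y)+\mu(U)\le\partial(Y)/\kappa+\operatorname{vol}(U)\le\partial(X)/\kappa .\qquad∎$$

## B Omitted Details from Section 4

### B.1 Proof of Lemma 4.1

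We maintain a set $K$, initially $A$, and a family of *live* classes, initially those with $\operatorname{vol}_C(A)>|C|$. These classes have at most $\operatorname{vol}(A)$ edges in total.

An edge is *inner* if its class is live and both its ends lie in $K$. For $U\subseteq K$, let $\operatorname{in}(U)$ count the inner edges between $U$ and $K\setminus U$. Let $\operatorname{out}(U)$ count the incidences of $U$ with edges that are not inner. Thus $\partial(U)\le\operatorname{in}(U)+\operatorname{out}(U)$. By (2), initially
$$\operatorname{out}(K)\le b:=2\partial(A)/\alpha,\qquad\sum_{C\text{ live}}\operatorname{vol}_C(V\setminus A)\le b .$$

**The procedure.** Inner edges carry an integral flow, initially zero, and have capacity $q^2$. The *mass* $x(v)$ of a vertex $v\in K$ is $(q^2+q)\operatorname{out}(\{v\})$ plus its net inflow. Each vertex has a label, initially $0$. Put $h=1+\lceil4q^2\ln(2m)\rceil$. While some $v\in K$ has $x(v)>\deg(v)$, perform the first applicable step.

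1. If $v$ has label $h$, choose $1\le i\le h$ such that the vertices of label $i$ have volume at most $\operatorname{vol}(U)/(4q^2)$, where $U$ is the set of vertices of label at least $i$. Delete $U$ from $K$. Then *drop* every live class with $\operatorname{vol}_C(K)\le2|C|/q$. Discard the flow on edges that are no longer inner.
2. If an unsaturated inner edge leads from $v$ to a vertex whose label is smaller by one, push one unit along it.
3. Increase the label of $v$ by one.

At the end, unite the live classes into $C^*$. An index $i$ exists in Step 1, since otherwise the vertices of label $h$ would have volume below $2m(1-1/(4q^2))^{h-1}\le1$.

An edge that stops being inner only increases the masses in $K$. So the two usual push–relabel invariants hold: a vertex of positive label has $x(v)\ge\deg(v)$, and an inner edge that descends by two or more labels is saturated downwards.

**Little is deleted.** In Step 1, all but $\operatorname{vol}(U)/(4q^2)$ of the inner edges leaving $U$ are saturated outwards. Summing $x(v)\ge\deg(v)$ over $U$ gives
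$$(q^2+q)\operatorname{out}(U)\ge q^2\operatorname{in}(U)+\operatorname{vol}(U)/2 .$$
Hence $\operatorname{vol}(U)\le4q^2\operatorname{out}(K)$, and deleting $U$ raises $\operatorname{out}(K)$ by $\operatorname{in}(U)-\operatorname{out}(U)\le\operatorname{vol}(U)/q$.

A dropped class has $\operatorname{vol}_C(A\setminus K)\ge|C|/2$. Dropping it raises $\operatorname{out}(K)$ by at most $2|C|/q\le(4/q)\operatorname{vol}_C(A\setminus K)$. Therefore
$$\partial(K)\le\operatorname{out}(K)\le b+\tfrac5q\operatorname{vol}(A\setminus K),\qquad\text{where }\tfrac5q\le\tfrac\psi{12}.$$
We claim that throughout
$$\operatorname{vol}(A\setminus K)\le3b/\psi\le\operatorname{vol}(A)/4,\qquad\operatorname{out}(K)\le5b/4.\tag{5}$$
If (5) holds before a deletion, then $\operatorname{vol}(U)\le5q^2b\le\operatorname{vol}(A)/2$ for small $\rho_1$. So at least a quarter of the volume of $A$ remains, and Lemma 3.3, with $\psi$ in place of $\phi$, restores (5).

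It follows that $\operatorname{vol}_{C^*}(K)\ge\operatorname{vol}(K)-\operatorname{out}(K)\ge\operatorname{vol}(A)-O(b)$, as required. It also follows that, for small $\rho_1$,
$$\operatorname{vol}_{C^*}(V\setminus K)\le b+3b/\psi\le|C^*|/q.\tag{6}$$

**The union is solid.** We first show that, at termination, every minority $U$ of $K$ satisfies
$$\operatorname{in}(U)-\operatorname{out}(U)\ge\operatorname{vol}(U)/q^2.\tag{7}$$
Summing $x(v)\le\deg(v)$ over $U$ gives $(q^2+q)\operatorname{out}(U)-q^2\operatorname{in}(U)\le\operatorname{vol}(U)$. This implies (7) when $\operatorname{out}(U)\ge2\operatorname{vol}(U)/q$. Otherwise, since $U$ is a minority of $A$, the left side of (7) is at least $\partial(U)-2\operatorname{out}(U)\ge(\psi-4/q)\operatorname{vol}(U)$, which suffices.

Now let $X$ satisfy $\operatorname{vol}_{C^*}(V\setminus X)>2|C^*|/q$.

*Case 1: $K\setminus X$ is a minority of $K$.* Its volume is at least $|C^*|/q$ by (6). So (7) gives $\partial_{C^*}(X)\ge|C^*|/q^3\ge\alpha\operatorname{vol}_{C^*}(X)$.

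*Case 2: $U=K\cap X$ is a minority of $K$.* Put $Y=X\setminus K$. Each live class has $\operatorname{vol}_C(V\setminus Y)\ge\operatorname{vol}_C(K)>2|C|/q$, and so $\partial_C(Y)\ge\alpha\operatorname{vol}_C(Y)$. Summing over these classes and using (7),
$$\partial_{C^*}(X)\ge\partial_{C^*}(Y)+\operatorname{in}(U)-\operatorname{out}(U)\ge\alpha\operatorname{vol}_{C^*}(Y)+\operatorname{vol}(U)/q^2\ge\alpha\operatorname{vol}_{C^*}(X).$$

**Running time.** Consider the potential $\sum_{v\in K}\operatorname{label}(v)\cdot\max\{x(v)-\deg(v),0\}$. A push lowers it by at least $1$. Relabelling $v$ raises it by at most $2q^2\deg(v)$, and an edge that stops being inner raises it by at most $6q^2h$. So there are $O(q^2h\operatorname{vol}(A))$ pushes. With current-edge pointers, and counters for the volume of each label and for each $\operatorname{vol}_C(K)$, the remaining work is $O(h\operatorname{vol}(A))$. ∎

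### B.2 Proof of Lemma 4.2

We use the following observation here and in Section B.3.

> (★) If $K$ is a $\kappa$-core with $\partial(K)\le\operatorname{vol}(K)/4$, then $G[K]$ has conductance at least $\kappa$, and every $v\in K$ has at least half of its edges in $G[K]$.

The first claim follows from Definition 3.2. So does the second when $\{v\}$ is a minority, and otherwise $\deg(v)>2\partial(K)$.

Let $W$ be the transition matrix of the lazy random walk on $G$, and put
$$r=\lceil2\kappa^{-2}\ln(32/\eta^3)\rceil,\qquad\theta=\frac{2^{-r}\eta}{4(r+1)},\qquad x_0(u)=\frac{\deg_F(u)}{\deg(u)}.$$
Obtain $x_{i+1}$ from $x_i$ by setting the entries below $\theta$ to zero and multiplying by $W$. Return $Q=\{u:x_r(u)\ge\theta\}$.

Since $\sum_u\deg(u)x_i(u)\le2|F|$, the entries of size at least $\theta$ always occupy volume at most $2|F|/\theta$. This gives the bounds on time and volume. Moreover, $x_r\ge W^rx_0-r\theta$ entrywise.

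Let $W_K$ be the lazy walk on $G[K]$, with stationary distribution $\pi$. By (★), we have $W\ge W_K/2$ entrywise on $K\times K$, and $\pi(u)\ge\deg(u)/(2\operatorname{vol}(K))$.

Let $z$ be the result of applying $W_K^r$ to the restriction of $x_0$ to $K$. Its mean under $\pi$ is at least $\eta/2$. By Cheeger's inequality, its variance is at most $(1-\kappa^2/4)^{2r}\le\eta^3/32$. By Chebyshev's inequality, the set $\{z<\eta/4\}$ has $\pi$-measure at most $\eta/2$, and hence volume at most $\eta\operatorname{vol}(K)$. Every other $u\in K$ has $x_r(u)\ge2^{-r}\eta/4-r\theta=\theta$, so it lies in $Q$. ∎

### B.3 Proof of Lemma 4.3

**The procedure.** We recurse from $Q$ to depth $\Theta(\log m)$, with a sufficiently large constant. Split the current set into connected components. For each component $R$ that contains an edge, put $H=G[R]$ and do the following.

1. Compute $X$ by Lemma 2.3, so that $\partial_H(X)\le(\sigma/4)\operatorname{vol}_H(X)$.
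2. If $\operatorname{vol}_H(X)<c_0\operatorname{vol}(H)$, let $A=\{v\in R\setminus X:\deg_H(v)\ge\deg(v)/2\}$. Output $A$ if it is non-empty and $\partial(A)\le\rho_1\operatorname{vol}(A)$.
3. If $X\ne\emptyset$, give the edges of $H$ unit capacity. Join a source to each $v\in X$ with capacity $4\sigma\deg_H(v)$, and join each $v\in R\setminus X$ to a sink with capacity $\sigma\deg_H(v)$. Let $Y\subseteq R$ be the source side of a $(1+\sigma)$-fair cut, and recurse on $Y$ and $R\setminus Y$.

The sets at each depth are disjoint, which gives the bounds on time and total volume.

**Every output is a cluster.** In Step 2, the second alternative of Lemma 2.3 holds. Since $A$ is disjoint from $X$, every $Z\subseteq A$ with $\operatorname{vol}_H(Z)\le\operatorname{vol}(H)/2$ has $\partial(Z)\ge\gamma\operatorname{vol}_H(Z)\ge\gamma\operatorname{vol}(Z)/2$.

For a minority $U$ of $A$, this applies to $U$ or to $A\setminus U$. In the first case we are done. In the second,
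$$\partial(U)\ge\partial(A\setminus U)-\partial(A)\ge(\gamma/4-\rho_1)\operatorname{vol}(A)\ge\psi\operatorname{vol}(U).$$

**Properties of the fair cut.** Let $K\subseteq R$ be a core as in the lemma.

(a) *Both sides are large.* The fair cut has capacity at least $\sigma\operatorname{vol}_H(X\triangle Y)$ and at most $2\partial_H(X)$. So $\operatorname{vol}_H(X\triangle Y)\le\operatorname{vol}_H(X)/2$. Hence both sides have $H$-volume at least $\operatorname{vol}_H(X)/2$, and $\operatorname{vol}_H(R\setminus Y)\ge\operatorname{vol}(H)/4$.

(b) *$K$ lies on one side.* Otherwise one of $K\cap Y$ and $K\setminus Y$ is a non-empty minority $U$ of $K$. Fairness and flow conservation on $U$ give
$$w(U,K\setminus U)\le(1+\sigma)\big(w(U,V\setminus K)+4\sigma\operatorname{vol}(U)\big)\le w(U,V\setminus K)+9\sigma\operatorname{vol}(U).$$
This contradicts Definition 3.2, because $9\sigma<\kappa$.

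(c) *If $X$ contains at least half the $H$-volume of $K$, then $K\subseteq Y$.* Otherwise $K\cap Y=\emptyset$ by (b), and fairness sends at least $\sigma\operatorname{vol}_H(K)$ units from the source into $K$. At most $\partial(K)+\sigma\operatorname{vol}_H(K)/2$ units can leave $K$, which is a contradiction for small $\rho_2$.

**The core is isolated.** By (b) and (★), the recursion never splits $K$. Follow the calls that contain it, and put $J=\operatorname{vol}_H(R\setminus K)$. While $J>\partial(K)/\gamma$, one of the following cases holds. In each of them $X\ne\emptyset$.

- $\operatorname{vol}_H(X)\ge c_0\operatorname{vol}(H)$. By (a), both sides have $H$-volume at least $c_0J/2$.
- The second alternative of Lemma 2.3 applies to $Z=K$. By (c) and (a), the side without $K$ has $H$-volume at least $J/4$.
- That alternative applies to $Z=R\setminus K$. Then $\operatorname{vol}_H(X)\ge J/2$, so both sides have $H$-volume at least $J/4$.

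Thus $J$ shrinks by a factor $1-c_0/2$ at each level, and within $O(\log m)$ levels we reach a call with $J\le\partial(K)/\gamma$.

In that call, choose $U\in\{K\cap X,\ K\setminus X\}$ to be a minority of $K$. Then $\kappa\operatorname{vol}(U)\le\partial_H(X)$, so $\operatorname{vol}(U)\le\operatorname{vol}_H(X)/40$. For small $\rho_2$ we have $\operatorname{vol}_H(K\setminus X)\ge\operatorname{vol}(H)/2-J\ge\operatorname{vol}(H)/4$, which forces $U=K\cap X$. Consequently $\operatorname{vol}_H(X)\le2J<c_0\operatorname{vol}(H)$, and Step 2 forms a set $A$.

We have $\operatorname{vol}(A\setminus K)\le2J$, and $K\setminus A=U$ by (★). So $\operatorname{vol}(A\triangle K)\le3J=O(\partial(K))$. Finally, $\partial(A)\le\partial(K)+3J\le\rho_1\operatorname{vol}(A)$ for small $\rho_2$, so $A$ is output. ∎

### B.4 Proof of Lemma 4.4

Since $\mu(u)>\deg(u)/2$, we have
$$\deg(u)\le4\deg_C(u)\ \text{ if }u\in P(C),\qquad\deg(u)\le4\big(\deg(u)-\deg_C(u)\big)\ \text{ if }u\notin P(C).\tag{8}$$

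For the first statement, write $\|f\|^2=\sum_u\deg(u)f(u)^2$ and $\mathcal E(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each part. The eigenvalues of $\widetilde G$ are the min–max values of $\mathcal E(f)/\|f\|^2$ on this subspace. Hence $\lambda_i(G)\le\lambda_i(\widetilde G)$.

Let $f_C$ be the $\deg_C$-weighted mean of $f$. By (8), (2) and Cheeger's inequality in each class,
$$\|f-\Pi f\|^2\le4\sum_C\sum_u\deg_C(u)\,(f(u)-f_C)^2\le\Lambda\,\mathcal E(f),\qquad\Lambda=8/\alpha^2 .$$
Since $\mathcal E(g)\le2\|g\|^2$ for every $g$, it follows that $\mathcal E(\Pi f)\le(2+4\Lambda)\mathcal E(f)$.

Suppose that $\lambda_i(G)\le1/(2\Lambda)$. On the span of the first $i$ eigenfunctions we have $\|\Pi f\|^2\ge\|f\|^2/2$. So $\Pi$ is injective there, $i\le\widetilde n$, and $\lambda_i(\widetilde G)\le(4+8\Lambda)\lambda_i(G)$. If instead $\lambda_i(G)>1/(2\Lambda)$ and $i\le\widetilde n$, then $\lambda_i(\widetilde G)\le2\le4\Lambda\lambda_i(G)$. This proves the first statement.

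For the second statement, (2) and $\operatorname{vol}_C(S)>\partial(S)/\alpha$ give $\operatorname{vol}_C(V\setminus S)\le\partial(S)/\alpha$. By (8), $\operatorname{vol}(P(C)\setminus S)\le4\partial(S)/\alpha$ and $\operatorname{vol}(S\setminus P(C))\le4y$. ∎
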